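# Doubly Exponential Lower Bounds for Cyclic Entailment Proofs with Ancestor Backlinks and Cuts of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how large the proofs in the cyclic system of Iosif and Serban must be for word automata, and how much cuts can save. We give inclusions between automata with $O(n)$ transitions on which, for each fixed $k$, the best proof with cuts on conjunctions of at most $k$ atoms has $2^{2^{n/k\pm O(\log n)}}$ pivots (induction hypotheses). On related inclusions, allowing one more atom brings the proof size from doubly exponential down to quadratic. A doubly exponential bound persists for proofs by subterm descent with arbitrary first-order sound rules, including unrestricted cut, provided that (i) backlinks lead to ancestors, (ii) pivots consist of formulae of bounded size, and (iii) either the variables of each pivot are linked by equations, or pivots have boundedly many variables and all variables descend. For our examples, none of these conditions can be dropped. The bound for the cut-free system carries over to its Separation Logic version.

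## 1 Introduction

Entailments between inductive predicates arise whenever a verifier compares two recursive specifications, such as automata or descriptions of linked data structures. A cyclic proof establishes an entailment by infinite descent. It unfolds the definitions until a sequent recurs, and closes the branch with a *backlink* to the earlier occurrence, called the *pivot*. Pivots thus play the role of induction hypotheses.

Iosif and Serban [IS17] derive such a proof system, $\mathcal R_{\mathsf{Id}}$, from an inclusion algorithm for tree automata [HLSV11]. Their completeness theorem concerns inductive systems that are ranked, non-filtering and non-overlapping and have the finite variable instantiation (fvi) property. They propose the resulting proofs as certificates for inclusion checkers. Two choices keep the system simple: there is no cut rule, and each pivot is an ancestor of the leaf that it closes. Since a certificate must be written down, we ask what these choices cost, and whether further rules can remove the cost.

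In this paper we answer both questions using word automata, which meet all four restrictions. Let $\mathcal R_k$ be $\mathcal R_{\mathsf{Id}}$ extended with cuts on conjunctions of at most $k$ atoms.

- The worst-case size of $\mathcal R_{\mathsf{Id}}$-proofs for $n$-state automata over three letters is $2^{2^{\Theta(n)}}$. On our examples, passing to $\mathcal R_k$ divides the top exponent by $k$, up to an additive $O(\log n)$ (Proposition 1 and Theorem 3).
- For every $k$, some inclusions have quadratic proofs in $\mathcal R_{k+1}$ and only doubly exponential proofs in $\mathcal R_k$ (Theorem 3).
- Other rules do not remove the double exponential while backlinks lead to ancestors and the pivots stay simple. Between pivots we allow any reasoning that is sound for the constructor axioms and the fixed point equations, with progress measured by subterms. A pivot may contain any number of first-order formulae of bounded size. We require that the variables of each pivot be linked by equations, or else that they be boundedly many and that all variables descend (Theorems 2 and 4).

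The lower bounds come from running a proof on a counterexample that is an infinite word. This word describes a walk in a highly connected graph of exponential size. A simple pivot can be falsified only on an exponentially small fraction of the graph. Hence the cycles of the proof are nested to exponential depth, and each level of nesting doubles the number of pivots.

**Related Work.** Brotherston [Bro06] shows that a cyclic proof can be unfolded until all backlinks lead to ancestors. Upper bounds on the cost of this normalization are used in recent work [LW25, VdE26]. Remembering only ancestors is also known to slow down recursive subtyping exponentially [GLP02]. These results concern a given proof or algorithm, whereas we bound every proof of a given sequent.

Chu, Jaffar and Trinh [CJT15] apply earlier sequents as lemmas, and our cut rule is in the same spirit. Cut elimination fails for cyclic proofs in Separation Logic [KNTU20] and in First Order Logic [OBT21]. In our setting cuts can always be eliminated, and the question is at what price. Entailment is 2-EXPTIME-hard for a richer class of definitions [EIP20], but inclusion of word automata is in PSPACE, so our bounds do not come from computational hardness. We know of no earlier doubly exponential lower bound for $\mathcal R_{\mathsf{Id}}$ or its extensions.

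Several ingredients are borrowed. Locating a strongly connected component that reads all walks of a graph goes back to McNaughton's work on star height [McN67]. The passage from nesting depth to size follows the lower bounds for regular expressions of Ehrenfeucht and Zeiger [EZ76] and of Gruber and Holzer [GH08]. Nonstandard models are a classical tool for unprovability, used in this area by Berardi and Tatsuta [BT17]; here one serves to measure the proofs of a provable sequent. The exponent $n/k$, and the division of a parity into pieces that attains it, come from the study of depth-three circuits [PPZ99]. Our hierarchy is analogous to that for $k$-DNF resolution [SBI04], where the gaps are singly exponential.

## 2 Preliminaries

The signature consists of a constant $c$ and unary symbols $f_0,f_1,f_2$. For a word $u=a_1\ldots a_r$ over $\{0,1,2\}$, we write $u(t)$ for $f_{a_1}(\ldots f_{a_r}(t))$. The *length* of the ground term $u(c)$ is $|u|$. Logarithms are in base 2.

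### 2.1 Word Automata as Inductive Systems

A *word system* is a finite set of rules for unary predicates, of the forms
$$q(x)\leftarrow x\approx c\qquad\text{and}\qquad q(x)\leftarrow x\approx f_a(y),\,q'(y),$$
with at least one rule per predicate. These are constraints of tree automata, so the four restrictions of [IS17] hold.

A structure is *free* if the $f_a$ are injective, their ranges and $\{c\}$ partition the domain, and $u(e)\ne e$ for all elements $e$ and nonempty words $u$. A *model* of a word system is a free structure in which each predicate is equivalent to the disjunction of its rule bodies, with $y$ existentially quantified. The ground terms with the least solution form the Herbrand model $\mathcal H$.

A *counterexample* of a sequent $\Gamma\vdash\Delta$ in a structure is a valuation that satisfies all of $\Gamma$ and none of $\Delta$. A sequent is *valid* if it has no counterexample in $\mathcal H$.

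### 2.2 Guarded Formulae

**Definition 1.** *Guarded formulae* are built from equations and predicate atoms using boolean connectives and quantifiers $\exists y\,(t\approx u(y)\wedge\phi)$, where $y$ does not occur in $t$. The *width* of a formula is its number of occurrences of predicate atoms. Its *depth* is its number of occurrences of $f_0,f_1,f_2$.

Guarded quantifiers range over subterms. So, at ground values, a guarded formula has the same truth value in a free structure as in the substructure of ground terms.

**Lemma 1.** Let $\phi$ be guarded, of width at most $k$ and depth at most $d$. For each free variable $x$, let $u_x$ be a word of length at least $d$. There is a boolean combination $\phi^*(z)$ of at most $k$ predicate atoms with the following property. In every free structure, if $e$ is not a ground term of length at most $d$, then $\phi$ holds under $x\mapsto u_x(e)$ iff $\phi^*(e)$ holds.

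Join two free variables of $\Gamma\vdash\Delta$ if they occur in an equation that is a member of $\Gamma$. The sequent is *connected* if this graph is connected or empty.

**Lemma 2.** A connected sequent $\Gamma\vdash\Delta$ with free variables has a free variable $z$ and words $u_x$ such that every valuation $\nu$ satisfying $\Gamma$ in a free structure has $\nu(x)=u_x(\nu(z))$ for all free variables $x$.

We fix such a $z$ as the only *base variable* of the sequent. For any other sequent, all free variables are base variables.

### 2.3 Isolated Solutions

A solution of a boolean formula is *isolated* if flipping any one coordinate yields a non-solution.

**Theorem 1 (Paturi, Pudlák and Zane [PPZ99]).** A $k$-CNF in $n$ variables has at most $2^{n-n/k}$ isolated solutions.

Schuler's width reduction [Sch05] gives a variant for clauses of any width.

**Lemma 3.** A CNF with $n$ variables and at most $L$ clauses has at most $2^{n-n/\kappa+1}$ isolated solutions, where $\kappa=\lceil\log(L+1)\rceil+2$.

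## 3 The Size of Cyclic Proofs for Inductive Entailments

### 3.1 Inference Rules

A sequent $q(x)\vdash q_1(x),\ldots,q_r(x)$ is *basic*. In derivations of basic sequents over a word system, the rules of $\mathcal R_{\mathsf{Id}}$ act as follows, read from consequent to antecedents.

- (LU) replaces an atom on the left by a rule body with a fresh variable. There is one antecedent for each rule of the predicate.
- (RU) replaces an atom on the right by all its existentially quantified rule bodies.
- (RD) applies when $\Delta$ consists of such bodies. It reduces $x\approx f_a(y),q(y)\vdash\Delta$ to $q(y)\vdash\Delta'$, where $\Delta'$ is a set of atoms $q'(y)$ taken from the $f_a$-bodies in $\Delta$. It reduces $x\approx c\vdash\Delta$ to the empty sequent or, if $x\approx c$ is in $\Delta$, to $\vdash\top$.
- ($\wedge$R) replaces $q(x)\wedge q'(x)\wedge Q$ on the right by $q(x)\wedge Q$ in one antecedent and by $q'(x)\wedge Q$ in the other.
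- (SP) only renames the variable, since there are no tuples to split.
- (AX) closes a sequent that holds over ground terms with the predicates uninterpreted.
- (ID) closes $\Gamma\theta\vdash\Delta'\theta$ by a backlink to an ancestor $\Gamma\vdash\Delta$. Here $\theta$ is an injective renaming, $\Delta\subseteq\Delta'$, and (LU) must occur in between.

We add the rule
$$(\mathrm{CUT}_k)\quad\frac{\Gamma_0\vdash Q_1,\ldots,Q_r\qquad\langle\,\Gamma,Q_j\vdash\Delta\,\rangle_{j=1}^r}{\Gamma\vdash\Delta}$$
where $\Gamma_0\subseteq\Gamma$ is a nonempty set of atoms $q(x)$ in one variable $x$, and each $Q_j$ is a conjunction of at most $k$ atoms $q(x)$. On the left, $Q_j$ is read as a set of atoms.

Our lower bounds apply to a more liberal notion of proof, modeled on the global trace condition of [BS11].

**Definition 2.** Consider a finite tree labeled with first-order sequents, in which some leaves have a backlink to a proper ancestor, called a *pivot*. A *path* follows backlinks and tree edges, the latter directed away from the root. Each edge carries finitely many *pairs* $(t,t')$ of terms over the free variables of its source and target, respectively. Some pairs are marked as *progressing*. A *thread* along a path is a sequence of terms linked by pairs of the successive edges.

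The tree is a *descent proof* if, for some constant $C$:

1. For each model and each counterexample $\nu$ of a node in that model, there are an outgoing edge and a counterexample $\nu'$ of its target such that every pair $(t,t')$ of the edge satisfies $\nu(t)=u(\nu'(t'))$ for some word $u$ with $|u|\le C$. If the pair is progressing, $u$ is nonempty.
2. Each infinite path has a tail with a thread that progresses infinitely often.

The proof is *uniform* if $C$ can be chosen so that, along every path of length $j$, each free variable of the last sequent is reached from a free variable of the first by a thread that progresses at least $\lfloor j/C\rfloor$ times.

Uniformity expresses the kind of descent on which the soundness argument of [IS17] rests, where all variables decrease together. Every sequent of a descent proof is valid, because a counterexample in $\mathcal H$ would yield an infinite descending chain of ground terms. The definition permits arbitrary cuts, substitutions and first-order reasoning, and the constant $C$ will not enter our bounds.

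In derivations with $\mathcal R_{\mathsf{Id}}$ and $(\mathrm{CUT}_k)$, we pair each variable with its copy across an edge, following the renamings of (SP) and (ID). We add the progressing pair $(x,y)$ when (LU) introduces $x\approx f_a(y)$. An *$\mathcal R_k$-proof* is a finite derivation with all leaves closed that satisfies condition 2. We impose this condition because a cut can discard the result of an unfolding.

**Lemma 4.** Over a word system, an $\mathcal R_{\mathsf{Id}}$-proof of a basic sequent is an $\mathcal R_1$-proof. An $\mathcal R_k$-proof of a basic sequent is a descent proof whose sequents are connected and consist of guarded formulae of width at most $k$ and depth at most 1.

The usual subset construction gives a general upper bound.

**Proposition 1.** In a word system with $n$ predicates, each valid basic sequent has an $\mathcal R_{\mathsf{Id}}$-proof of size $2^{2^{O(n)}}$. If backlinks may lead to arbitrary nodes, size $2^{O(n)}$ suffices.

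### 3.2 A Family of Parity Entailments

Fix $m\ge1$ and $b\ge2$, and let $n=mb$. We index the coordinates of $\mathbb F_2^n$ by $\mathbb Z_n$ and write $\mathbf 1_i$ for the unit vectors. The $m$ residue classes modulo $m$ are called *blocks*. Let $V$ be the set of vectors of even parity on every block, and $T$ the set of vectors of odd parity on exactly one block. Then $|V|=2^{n-m}$, and flipping any coordinate of a vector in $V$ gives a vector in $T$.

Let $(\sigma v)_i=v_{i-1}$ and $\gamma=\mathbf 1_0+\mathbf 1_m$, and define
$$g_0(v)=\sigma v,\qquad g_1(v)=\sigma v+\gamma,\qquad g_2(v)=v.$$
These bijections preserve $V$ and $T$. For $u=a_1\ldots a_r$ put $g_u=g_{a_1}\circ\cdots\circ g_{a_r}$. The *value* of a ground term is $\mathrm{val}(u(c))=g_u(\mathbf 1_0)$, which lies in $T$.

The system $\mathcal S_{m,b}$ has predicates $p$ and $q_i^\beta$, for $i\in\mathbb Z_n$ and $\beta\in\mathbb F_2$. Its rules, for $a\in\{0,1,2\}$, are
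$$\begin{array}{ll}
p(x)\leftarrow x\approx c, & p(x)\leftarrow x\approx f_a(y),\,p(y),\\[2pt]
q_i^\beta(x)\leftarrow x\approx c\quad\text{if }(\mathbf 1_0)_i=\beta,\qquad & q_i^\beta(x)\leftarrow x\approx f_a(y),\,q_{i'}^{\beta'}(y),
\end{array}$$
where $(i',\beta')$ is the unique pair such that $g_a(v)_i=\beta\Leftrightarrow v_{i'}=\beta'$ for all $v$. In $\mathcal H$, the predicate $p$ holds everywhere, and $q_i^\beta(t)$ holds iff $\mathrm{val}(t)_i=\beta$. Since $0\notin T$, the following sequent is valid:
$$E_{m,b}:\qquad p(x)\vdash q_0^1(x),\ldots,q_{n-1}^1(x).$$

*Example 1.* For $m=1$ and $b=3$ we have $V=\{000,110,011,101\}$, and $E_{1,3}$ says that no term has value $000$. Unfolding along $f_1$ and applying (RD) leads to $p(y)\vdash q_0^0(y),q_1^1(y),q_2^0(y)$, which excludes $101$. The cut-free proof excludes the vectors of $V$ one at a time. With conjunctions of three atoms, one sequent excludes them all. ∎

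Let $G$ be the directed graph on $V$ with an edge $v\to v'$ whenever $v=g_a(v')$ for some $a\in\{0,1\}$.

**Lemma 5.**
1. Each vector of $T$ is the value of arbitrarily long ground terms.
2. $G$ is strongly connected. If $W\subseteq V$ and $|W|<|V|/(4n)$, then $G-W$ has a strongly connected component $K(W)$ with more than $|V|/2$ vertices. For two such sets $W\subseteq W'$, we have $K(W')\subseteq K(W)$.

Cuts let a proof record the parities of groups of coordinates, instead of the coordinates themselves.

**Proposition 2.**
1. $E_{m,b}$ has an $\mathcal R_b$-proof with one pivot. For fixed $b$, this proof has $O(m^2)$ symbols.
2. For $1\le k\le n$, the sequent $E_{1,n}$ has an $\mathcal R_k$-proof with $N$ pivots, where $\log(2N)\le 2n\,2^{n/k}$.

### 3.3 Lower Bounds

We build a model $\mathcal M$ in which $E_{m,b}$ fails. Choose a walk $v_0=0,v_1,v_2,\ldots$ in $G$ that contains every finite walk infinitely often. Let $a_i\in\{0,1\}$ satisfy $v_{i-1}=g_{a_i}(v_i)$. The infinite word $w=w_0w_1\ldots$ has the letter $a_i$ at position $i!$, for each $i\ge1$, and the letter $2$ elsewhere. We write $w[j]$ for its suffix starting at position $j$. These suffixes are pairwise distinct, because $w$ is not ultimately periodic.

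The domain of $\mathcal M$ consists of the ground terms and the infinite words $u\,w[j]$. The function $f_a$ prefixes the letter $a$, so this structure is free. Put $\mathrm{val}(w[j])=v_i$, where $i$ is the number of letters other than $2$ before position $j$, and put
$$\mathrm{val}(u\,w[j])=g_u(\mathrm{val}(w[j])).$$
This is well defined, since $u\,w[j]=u'\,w[j']$ with $j\le j'$ forces $u'=u\,w_j\ldots w_{j'-1}$. Interpret $p$ as true everywhere and $q_i^\beta(e)$ as $\mathrm{val}(e)_i=\beta$. Then $\mathcal M$ is a model extending $\mathcal H$, all its infinite words have values in $V$, and $x\mapsto w$ is a counterexample of $E_{m,b}$.

**Definition 3.** A counterexample of a sequent in $\mathcal M$ is *at stage $i$* if it maps each base variable to some $w[j]$ with $(i-1)!<j\le(i+1)!/2$. A set $W\subseteq V$ is a *trap* for the sequent if $v_i\in W$ for all but finitely many of the stages $i$ at which the sequent has a counterexample.

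A valid sequent cannot fail on ground terms, whose values surround each vector of $V$. This forces its failures to be isolated.

**Lemma 6.** A valid sequent with at most $\ell$ base variables, whose formulae are guarded, of width at most $k$ and depth at most $d$, has a trap of size at most
$$2(\ell+1)!\,(2d+2)^\ell\,2^{n-n/k}.$$
For any $k$, a sequent with at most $L$ formulae in an $\mathcal R_k$-proof of $E_{m,b}$ has a trap of size at most $32\cdot2^{n-n/\kappa}$, with $\kappa$ as in Lemma 3.

The next lemma is where the lower bound uses the fact that backlinks lead to ancestors.

**Lemma 7.** Let $Z$ be a strongly connected set of at least two nodes of a descent proof. Then $Z$ contains a pivot $s$ such that each strongly connected component of $Z\setminus\{s\}$ contains at most half of the pivots in $Z$.

We remove such pivots from the proof one at a time, while removing their traps from $G$. As long as $G$ retains a large component, the proof must retain a cycle.

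**Lemma 8.** Consider a descent proof of $E_{m,b}$ with $N$ pivots that is uniform or has only connected pivots. If each pivot has a trap of size at most $\varepsilon|V|$, with $\varepsilon>0$, then $\log(2N)\ge1/(4n\varepsilon)$.

Lemmas 6 and 8, together with $|V|=2^{n-m}$, give our main bound.

**Theorem 2.** Consider a descent proof of $E_{m,b}$ with $N$ pivots, in which the formulae of the pivots are guarded, of width at most $k$ and depth at most $d$. Suppose that either all pivots are connected and $\ell=1$, or the proof is uniform and each pivot has at most $\ell$ free variables. Then
$$\log(2N)\ \ge\ \frac{2^{\,n/k-m}}{8n\,(\ell+1)!\,(2d+2)^\ell}.$$

The consequences for the systems $\mathcal R_k$ are as follows.

**Theorem 3.**
1. For $1\le k\le n$, the least number $N$ of pivots in an $\mathcal R_k$-proof of $E_{1,n}$ satisfies
$$\frac{2^{n/k}}{128\,n}\ \le\ \log(2N)\ \le\ 2n\,2^{n/k}.$$
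The lower bound for $k=1$ applies to $\mathcal R_{\mathsf{Id}}$.
2. For each fixed $k\ge1$, the sequent $E_{m,k+1}$ has an $\mathcal R_{k+1}$-proof with $O(m^2)$ symbols, while each of its $\mathcal R_k$-proofs has at least $2^{2^{m/k-O(\log m)}}$ pivots.
3. Whatever the value of $k$, an $\mathcal R_k$-proof of $E_{1,n}$ whose pivots have $n^{O(1)}$ formulae each has $2^{2^{\Omega(n/\log n)}}$ pivots.

### 3.4 The Restrictions on Pivots

Guardedness is needed only for the explicit exponent.

**Theorem 4.** Fix $k$. Consider a descent proof of $E_{1,n}$ whose pivots consist of arbitrary first-order formulae with at most $k$ symbols each. Suppose that either all pivots are connected, or the proof is uniform and each pivot has at most $k$ free variables. Then the proof has $2^{2^{\Omega(n)}}$ pivots, where the implied constant depends only on $k$.

By Propositions 1 and 2(1), this fails if backlinks may lead anywhere, or if the formulae of pivots may be large. The conditions on variables are needed as well.

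**Proposition 3.** For odd $n\ge3$, the sequent $E_{1,n}$ has a descent proof with a single pivot, which has two free variables and consists of formulae of constant size. It also has a uniform descent proof with a single pivot, which has $n+1$ free variables and consists of formulae of constant size.

## 4 Proof Size in Separation Logic

The system $\mathcal R^{\mathsf{sl}}_{\mathsf{Id}}$ of [IS17] has the same rules as $\mathcal R_{\mathsf{Id}}$, with constraints and subgoals joined by the separating conjunction. As before, predicates are uninterpreted in the axiom rule. We encode the four symbols by heap cells with two fields:
$$\begin{array}{ll}
\phi_c(x)\equiv x\mapsto(x,x), & \phi_0(x,y)\equiv\neg x\approx y\wedge x\mapsto(y,x),\\[2pt]
\phi_1(x,y)\equiv\neg x\approx y\wedge x\mapsto(x,y),\qquad & \phi_2(x,y)\equiv\neg x\approx y\wedge x\mapsto(y,y).
\end{array}$$
Let $\mathcal S^{\mathsf{sl}}_n$ be obtained from $\mathcal S_{1,n}$ by replacing $x\approx c$ with $\phi_c(x)$ and $x\approx f_a(y)$ with $\phi_a(x,y)$. Its predicates describe singly linked lists.

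**Theorem 5.** The system $\mathcal S^{\mathsf{sl}}_n$ is ranked, non-filtering and non-overlapping, and has the fvi property. The entailment $E_{1,n}$ holds in it, with matching unfolding trees. If an $\mathcal R^{\mathsf{sl}}_{\mathsf{Id}}$-proof of this entailment has $N$ pivots, then $\log(2N)\ge2^n/(128n)$.

## 5 Conclusions

In the worst case, certificates in $\mathcal R_{\mathsf{Id}}$ are doubly exponential already for word automata, whatever the search strategy. Wider cuts form a strict hierarchy, but no fixed width removes the second exponential. Under the conditions of Theorem 4, neither does any first-order reasoning between pivots. To do better on our examples, a system based on subterm descent must share proofs across branches, use large formulae in its hypotheses, or give its hypotheses additional independent variables.

One case remains open: proofs that are not uniform, with pivots that have formulae of bounded size and a bounded number of unconnected variables. By Proposition 3, a lower bound on their number of pivots would require different examples.

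## A Additional Material

### A.1 Proof of Lemma 1

Substitute $u_x(z)$ for each $x$, and remove the quantifiers from the outside in. In a guard $t\approx u(y)$, the term $t$ has become either $u'(c)$ or $u'(z)$. In the second case $|u'|\ge|u|$, because nested guards remove at most $d$ letters in total. By freeness, a witness exists iff $u$ is a prefix of $u'$, and it is then unique. Substitute the witness for $y$ if it exists, and otherwise replace the subformula by $\bot$.

It remains to decide the equations. Two ground terms are equal iff they are identical, and $u(e)=u'(e)$ iff $u=u'$. Every ground term that arises has length at most $d$, so it differs from every $u(e)$. No predicate atom has been duplicated, so the result is the required $\phi^*$. ∎

### A.2 Proof of Lemma 2

Start with one variable as $z$, and add the others along a spanning tree. A new variable $y$ satisfies an equation $u(y)\approx u'(x)$, hence $u(y)\approx u'u_x(z)$. Cancel the common prefix.

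If both remaining words are nonempty, then $\Gamma$ is unsatisfiable in free structures and the claim is vacuous. Otherwise we obtain $y\approx u''(z)$, which defines $u_y$, or $z\approx u''(y)$. In the latter case $y$ takes over the role of $z$, and $u''$ is appended to all previous words. ∎

### A.3 Proof of Lemma 3

Delete the tautological clauses. While some clause has more than $\kappa$ literals, select $\kappa$ of them and branch: either shorten the clause to these literals, or set them all to false. Each solution survives in exactly one leaf, and an isolated solution is still isolated there.

A branch has at most $L$ shortening steps, so at most $(L+1)^j$ leaves are reached with exactly $j$ steps of the second kind. Each such leaf is a $\kappa$-CNF in $n-j\kappa$ variables. By Theorem 1, the number of isolated solutions is at most
$$2^{n-n/\kappa}\sum_{j\ge0}\big((L+1)\,2^{1-\kappa}\big)^j\ \le\ 2^{n-n/\kappa+1}.\qquad∎$$

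### A.4 Proof of Lemma 4

In an $\mathcal R_{\mathsf{Id}}$-proof, each left-hand side has at most one atom, and no rule creates one from none. An infinite path takes some backlink infinitely often. A subtree can be entered only through its root, so the path also takes each tree edge between that pivot and that leaf infinitely often. One of these edges belongs to (LU). Thus the argument of the left atom forms an infinitely progressing thread.

Now consider an $\mathcal R_k$-proof. Its formulae are $\top$, atoms, conjunctions of at most $k$ atoms, constraints and quantified rule bodies. Its sequents are connected: (LU) links its fresh variable to an old one, and whenever equations are dropped, at most one variable remains.

We check condition 1. For (LU), extend the valuation using the fixed point equation. For (RU), (RD) and ($\wedge$R), keep the valuation. For $(\mathrm{CUT}_k)$, keep it and move to the antecedent of a true $Q_j$, or to the first antecedent if no $Q_j$ is true. For (SP) and (ID), compose with the renaming.

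Finally, suppose that an instance of (AX) has a counterexample in a model. If its values are ground, it is a counterexample over ground terms, which is impossible. Otherwise, by Lemma 2, it has the form $x\mapsto u_x(e)$, with $e$ not ground and all $u_x$ nonempty. Lemma 1 turns the failure of the sequent into a propositionally satisfiable combination of atoms. If $z$ is a long ground term, distinct terms in these atoms denote distinct elements. Some interpretation of the predicates over ground terms therefore falsifies the sequent, again contradicting the side condition of (AX). ∎

### A.5 Proof of Proposition 1

Apply (LU) to a valid basic sequent, and then (RU) to every atom on the right. A branch with left-hand side $x\approx c$ closes by (AX), since validity puts $x\approx c$ on the right. On the other branches apply (RD), keeping all matching atoms. This gives valid basic sequents again.

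Repeat these steps, applying (ID) when a basic sequent recurs on a branch. Up to renaming there are at most $n2^n$ basic sequents, and (LU) has at most $3n+1$ antecedents. This gives the first bound. With arbitrary backlinks, each basic sequent needs to be expanded only once. ∎

### A.6 Proof of Lemma 5

Let $h=n-m$. The vectors $\sigma^j\gamma=\mathbf 1_j+\mathbf 1_{j+m}$, for $0\le j<h$, are independent and so form a basis of $V$. For $u=a_0\ldots a_{h-1}\in\{0,1\}^h$ we have
$$g_u(v)=\sigma^hv+\sum_{j<h}a_j\sigma^j\gamma.$$
Hence $u\mapsto g_u(v)$ is a bijection from $\{0,1\}^h$ onto $\sigma^hv+V$.

(1) The values of the terms $u(f_0^r(c))$ cover $\mathbf 1_{h+r}+V$. The set $T$ is the union of these cosets, and each of them occurs for infinitely many $r$.

(2) By the bijection above, each ordered pair of vertices is joined by exactly one walk of length $h$. For a uniformly random pair, each of the $h+1\le n$ vertices on this walk is uniformly distributed, because the maps $g_u$ permute $V$. So the walk meets $W$ with probability less than $1/4$.

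It follows that more than half of all pairs are joined in both directions in $G-W$. Some vertex therefore lies in a component with more than $|V|/2$ vertices. Finally, $K(W')$ is strongly connected in $G-W$ and meets $K(W)$, so it is contained in $K(W)$. ∎

### A.7 Proof of Proposition 2

Let $\mathcal J$ be a partition of $\mathbb Z_n$ into sets of size at most $k$, each contained in a block, and let $v\in V$. Define the sequent
$$P_{\mathcal J,v}(x):\qquad p(x)\vdash\Big\{\bigwedge_{i\in J}q_i^{\alpha_i}(x)\ \Big|\ J\in\mathcal J,\ \alpha\in\mathbb F_2^J,\ \sum_{i\in J}\alpha_i\ne\sum_{i\in J}v_i\Big\}.$$
Each conjunction of $P_{\mathcal J,0}$ contains an atom $q_i^1(x)$. Thus $E_{m,b}$ reduces to $P_{\mathcal J,0}$ by one cut, whose other antecedents are axioms.

A *round* starts by applying (LU) to $P_{\mathcal J,v}(x)$, and continues as follows.

- *Branch $x\approx c$.* The vectors $\mathbf 1_0$ and $v$ have different parities on a block, hence on some $J\in\mathcal J$. So some conjunction consists of atoms that all have the rule $x\approx c$. Split it by ($\wedge$R), and close each branch by (RU) and (AX).
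- *Branch $x\approx f_a(y),p(y)$.* Cut with $P_{\mathcal J',v'}(y)$, where $v=g_a(v')$. Here $\mathcal J'$ is $\mathcal J$ if $a=2$, and $\mathcal J$ shifted by $-1$ otherwise. Each conjunction $Q'$ of $P_{\mathcal J',v'}$ arises from a conjunction $Q$ of $P_{\mathcal J,v}$ by replacing every atom with the subgoal of its $f_a$-rule. The antecedent for $Q'$ therefore closes by ($\wedge$R) on $Q$, followed by (RU) and (AX).

The remaining antecedent $P_{\mathcal J',v'}(y)$ is closed by (ID) if, up to renaming, it started an earlier round on the branch. Otherwise it starts a new round. The argument of $p$ gives an infinitely progressing thread on each infinite path. If $\Lambda$ different sequents can start a round, there are at most $(3^\Lambda-1)/2$ rounds, and at most as many pivots.

(1) Take $k=b$ and the partition into blocks. Then $\Lambda=1$. For fixed $b$, the proof has $O(m)$ sequents of size $O(m)$.

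(2) Take $m=1$ and a partition into $\lceil n/k\rceil$ sets. A sequent is determined by a shift and by the parities of $v$ on the parts, whose sum is even. So $\Lambda\le n2^{\lceil n/k\rceil-1}\le n2^{n/k}$, and $\log(2N)\le2\Lambda$. ∎

### A.8 Proof of Lemma 6

We may assume that there are exactly $\ell$ base variables $z_1,\ldots,z_\ell$. Consider a counterexample at a stage $i\ge2$ with $(i+1)!/2\ge2d$, which maps $z_r$ to $w[j_r]$. Let $e=w[(i+1)!]$, so that $\mathrm{val}(e)=v_i$. Then $w[j_r]=u_r(e)$ with $|u_r|\ge2d$. Every letter of $u_r$ is $2$, except for the letter $a_i$ at position $i!$ of $w$, if $u_r$ covers that position. Any other free variables are determined by Lemma 2.

**The counterexample yields a $k$-CNF.** Apply Lemma 1 to each formula. In $\mathcal M$, each remaining atom is either constant or a literal in the coordinates of $\mathrm{val}(z)$. Each formula thus depends on at most $k$ coordinates, and the failure of the sequent is expressed by a $k$-CNF $F$, with $F(v_i)$ true.

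Replace $e$ by a long ground term, keeping the words $u_r$. The sequent is valid and guarded, so it holds in $\mathcal M$ at these ground values. By Lemma 5(1), $F$ is therefore false on all of $T$. Hence $v_i$ is an isolated solution of $F$.

**Few formulae $F$ can arise.** Sort the numbers $j_1,\ldots,j_\ell,i!$. The *pattern* of the counterexample consists of the letter $a_i$, the sorting permutation, and the $\ell$ gaps between consecutive numbers, each truncated at $2d+1$. There are at most $2(\ell+1)!(2d+2)^\ell$ patterns. We show that the pattern determines $F$.

In the evaluation of Lemma 1, each non-ground term denotes a word $u\,w[j_r+\delta]$ with $0\le\delta\le d$. If the sequent is not connected, we also have $|u|\le d$.

- The pattern determines the first $2d$ letters of each $u_r$. It therefore determines the outcome of each guard, and the triple $(u,r,\delta)$ of each term.
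- The value of $u\,w[j_r+\delta]$ is $g_u(g_{a_i}(\mathrm{val}(e)))$ if $j_r+\delta\le i!$, and $g_u(\mathrm{val}(e))$ otherwise. The pattern determines which case holds, and hence the literal of each atom.
- An equation between two terms with the same $r$ is decided by the first $d$ letters of $u_r$.
- If $r\ne r'$, the sequent is not connected. Then $u\,w[j_r+\delta]=u'\,w[j_{r'}+\delta']$ holds iff $j_r-j_{r'}=(|u|-\delta)-(|u'|-\delta')$ and the two words agree on their first $d$ letters. The required difference lies in $[-2d,2d]$, so the pattern decides both conditions.

The isolated solutions of these formulae $F$, one for each pattern that occurs, together form a trap. Theorem 1 gives the first bound.

In an $\mathcal R_k$-proof we can take $\ell=d=1$, so there are at most 16 patterns. Formulae of width greater than 1 are conjunctions of atoms on the right. Each formula thus contributes at most one clause to $F$, and Lemma 3 gives the second bound. ∎

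### A.9 Proof of Lemma 7

Let $s_0$ be a node of $Z$ closest to the root. An edge that leaves the subtree of $s_0$ leads to a proper ancestor of $s_0$, so $Z$ lies within this subtree. The node $s_0$ is entered from within $Z$, necessarily by a backlink. Hence it is a pivot.

Choose a pivot $s\in Z$, as far from the root as possible, whose subtree contains more than half of the pivots in $Z$. This subtree can be entered only through $s$. So a component of $Z\setminus\{s\}$ is either disjoint from it or strictly below $s$.

In the first case, the component has fewer than half of the pivots. In the second case, it either has no pivot or lies in the subtree of one of its own pivots, by the first paragraph (or trivially, if it is a single node). By the choice of $s$, that subtree has at most half of the pivots. ∎

### A.10 Proof of Lemma 8

Starting from the counterexample $x\mapsto w$ at the root, condition 1 yields an infinite path $s_0,s_1,\ldots$ with counterexamples $\nu_0,\nu_1,\ldots$ in $\mathcal M$. Let $W(s)$ be the trap of a pivot $s$.

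**Step 1: the path follows the walk.** We claim that there are a constant $C'$ and a nondecreasing unbounded sequence $\pi_j$, defined for large $j$ and with bounded increments, with the following property. If $s_j$ is a pivot, then $\nu_j$ maps its base variables to suffixes of $w$ at positions in $[\pi_j/C',\,C'\pi_j]$.

If the proof is uniform, each free variable at time $j$ is reached by a thread from $x$. It thus denotes a suffix at a position between $\lfloor j/C\rfloor$ and $Cj$, and we take $\pi_j=j$.

If the pivots are connected, take the thread given by condition 2. The elements it denotes lose at most $C$ letters in each step, and infinitely many letters in total. So they are infinite words, and eventually they are suffixes $w[\pi_j]$. At a pivot with base variable $z$, Lemma 2 gives $w[\pi_j]=u(\nu_j(z))$ for one of finitely many words $u$. Hence $\nu_j(z)=w[\pi_j+|u|]$, which proves the claim.

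Let $i_j$ be the integer $i$ with $(i-1)!\sqrt i\le\pi_j<i!\sqrt{i+1}$. From some time on, $i_j$ increases by at most 1 in each step, and $\nu_j$ is at stage $i_j$ whenever $s_j$ is a pivot. Since $i_j\to\infty$ and there are finitely many pivots, from some time on we also have
$$s_j\text{ is a pivot}\ \Longrightarrow\ v_{i_j}\in W(s_j).\tag{$*$}$$
We disregard all earlier times.

**Step 2: removing one pivot.** Say that a set $Z$ of nodes *reads* a finite walk $\omega$ if there are $j\le j'$ such that $s_j,\ldots,s_{j'}\in Z$ and $\omega$ is a factor of $v_{i_j}v_{i_j+1}\ldots v_{i_{j'}}$. Say that $Z$ *hosts* $K\subseteq V$ if it reads every finite walk within $K$.

Suppose that $Z$ has at least two nodes and hosts $K$, and let $s\in Z$ be a pivot. Let $K'\subseteq K\setminus W(s)$ be strongly connected, with at least two vertices. We claim that one of the strongly connected components $Y_1,\ldots,Y_\rho$ of $Z\setminus\{s\}$ hosts $K'$.

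Otherwise, each $Y_r$ fails to read some walk $\omega_r$ in $K'$. Choose a closed walk $\omega$ of positive length in $K'$ that contains all the $\omega_r$. Then no $Y_r$ reads $\omega$. However, $Z$ reads $\omega^{2\rho}$ during some interval $[j,j']$.

Consider the times in $[j,j']$ whose stages lie in this occurrence of $\omega^{2\rho}$. They form an interval, and they realize every stage of the occurrence. By $(*)$, the path avoids $s$ during this interval. It cannot return to a component that it has left, so it changes component at most $\rho-1$ times. The odd-numbered copies of $\omega$ correspond to $\rho$ disjoint subintervals, so one of them contains no change. Some $Y_r$ therefore reads $\omega$, a contradiction.

**Step 3: iteration.** Let $Z_0$ be the set of nodes visited infinitely often. It is strongly connected. It hosts $V=K(\emptyset)$, because every finite walk occurs infinitely often in $v_0v_1\ldots$ Put $W_0=\emptyset$ and $R=\lceil1/(4n\varepsilon)\rceil-1$.

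For $t\le R$, we construct a set $W_t\subseteq V$ with $|W_t|\le t\varepsilon|V|<|V|/(4n)$, and a strongly connected set $Z_t$ that hosts $K(W_t)$ and has at most $N/2^t$ pivots. Since $K(W_t)$ has at least two vertices, such a set $Z_t$ contains an edge. It thus has at least two nodes and, by Lemma 7, a pivot.

For $t<R$, choose $s\in Z_t$ by Lemma 7 and put $W_{t+1}=W_t\cup W(s)$. Lemma 5 gives $K(W_{t+1})\subseteq K(W_t)\setminus W(s)$. By Step 2, some component $Z_{t+1}$ of $Z_t\setminus\{s\}$ hosts $K(W_{t+1})$, and it has at most $N/2^{t+1}$ pivots.

Since $Z_R$ still contains a pivot, $N\ge2^R$. Hence $\log(2N)\ge R+1\ge1/(4n\varepsilon)$. ∎

### A.11 Proof of Theorem 3

By Lemma 4, Theorem 2 applies with $\ell=d=1$, and gives $\log(2N)\ge2^{n/k-m}/(64n)$. For (1), take $m=1$. For (2), take $n=m(k+1)$, so that $n/k-m=m/k$. The upper bounds are those of Proposition 2.

For (3), suppose that the pivots have at most $L$ formulae. The second part of Lemma 6 lets us apply Lemma 8 with $\varepsilon=64\cdot2^{-n/\kappa}$. Thus $\log(2N)\ge2^{n/\kappa}/(256n)$, and $\kappa=O(\log n)$ when $L=n^{O(1)}$. ∎

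### A.12 Proof of Theorem 4

View $c$ and the $f_a$ as relations, and measure distance in the graph that joins each $e$ to each $f_a(e)$. A formula is *$r$-local* if its quantifiers range over the elements within distance $r$ of its free variables. Gaifman's theorem [Gai82] states that every first-order formula is equivalent to a boolean combination of local formulae and of sentences of the form

> there are $h$ elements, at pairwise distance greater than $2r$, that satisfy the $r$-local formula $\psi(x)$.

In a free structure, the elements within distance $r$ of $x$ are the $u'(y)$ with $x=u(y)$ and $|u|+|u'|\le r$. Local formulae can therefore be written as guarded ones. Up to renaming predicates and variables, there are finitely many formulae with at most $k$ symbols. So all the guarded formulae obtained have width and depth at most some $k^*\ge k$ that depends only on $k$. Assume that $n>k^*$.

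Each of the sentences above has the same truth value in $\mathcal H$ and in $\mathcal M$. Indeed, $\mathcal H$ is a connected component of $\mathcal M$, so the two can differ only if some infinite word satisfies $\psi$. Write this word as $u(e)$ with $|u|=k^*$. By Lemma 1, the truth of $\psi(u(e))$ depends on at most $k^*$ coordinates of $\mathrm{val}(e)\in V$. Flipping another coordinate gives a vector of $T$. By Lemma 5(1), arbitrarily long ground terms then satisfy $\psi$, and the sentence holds in both models.

Thus each formula of a pivot is equivalent, in $\mathcal H$ and $\mathcal M$ simultaneously, to a guarded formula of width and depth at most $k^*$. The proof of Lemma 6 uses only these two models. Applied to the guarded formulae, with the base variables of the original pivot, it gives a trap of size $O(2^{n-n/k^*})$, where the constant depends only on $k$. Lemma 8 concludes the proof. ∎

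### A.13 Proof of Proposition 3

In any model, say that $e$ *avoids* $v\in V$ if $p(e)$ holds and $q_i^{1+v_i}(e)$ fails for all $i$. The counterexamples of $E_{1,n}$ are the elements that avoid $0$. If $e$ avoids $v$, then $e\ne c$, because $v\ne\mathbf 1_0$. So $e=f_a(e')$ for some $a$, and $e'$ avoids $g_a^{-1}(v)$.

Given formulae $A_i^0$ and $A_i^1$, consider the sequent
$$P:\qquad p(x),\ \{A_i^0\vee A_i^1\}_{i}\ \vdash\ \{\,q_i^{1+\alpha+\beta}(x)\wedge A_i^\alpha\wedge A_{i+1}^\beta\,\}_{i,\alpha,\beta}.$$
In a counterexample of $P$, choose each $\alpha_i$ so that $A_i^{\alpha_i}$ holds. Then $x$ avoids the vector with coordinates $\alpha_i+\alpha_{i+1}$, which lies in $V$. Conversely, each $v\in V$ has this form for two complementary vectors $\alpha$. If $x$ avoids $v$ and exactly the formulae $A_i^{\alpha_i}$ hold, we have a counterexample of $P$. We can arrange this in two ways.

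- Let $A_i^\beta$ be $q_i^\beta(y)$. As $n$ is odd, one of the two vectors $\alpha$ lies in $T$. Take for $y$ a ground term with this value.
- Let $A_i^0$ be $y_i\approx x$, and let $A_i^1$ be its negation. Take for $y_i$ either $x$ or its immediate subterm, as $\alpha_i$ requires.

The proof has three nodes, labeled $E_{1,n}$, $P$ and $P$, with a backlink from the third to the second. Both tree edges carry the pair $(x,x)$ and, in the second case, the pairs $(x,y_i)$. The pairs of the second edge are progressing, and the backlink pairs each variable with itself.

Along the second edge we replace the value $e$ of $x$ by $e'$, and choose the other variables afresh as above. So conditions 1 and 2 hold with $C=2$. In the second case the proof is uniform. ∎

### A.14 Proof of Theorem 5

Each constraint allocates one cell, so the system is ranked. The location $x$ can always be chosen fresh, so the system is non-filtering. The four constraints differ in which fields equal $x$, so each of them overlaps only with itself. The only witness for the entailment from $\phi_a(x,y)$ to $\exists y'\,\phi_a(x,y')$ is $y'\mapsto y$. This gives the other two restrictions.

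A model of $p$ is a list that encodes a ground term $t$. Choose $i$ with $\mathrm{val}(t)_i=1$. The list then satisfies $q_i^1$, with the same unfolding tree.

Given an $\mathcal R^{\mathsf{sl}}_{\mathsf{Id}}$-proof, replace the constraints by the corresponding equations, $*$ by $\wedge$, and $\mathsf{emp}$ by $\top$. Every rule other than the axiom becomes its first-order counterpart. Axioms without variables translate trivially. In any other axiom, the left-hand side is a chain of constraints from $x_0$ to some $x_j$, ending in $p(x_j)$ or $\phi_c(x_j)$. The right-hand side consists of atoms and rule bodies in $x_0$.

Suppose that the translation of such an axiom fails at $x_0=t$, for some interpretation of the predicates over ground terms. Encode $t$ as a list of distinct cells. Let a predicate hold of a sublist and its first location exactly when it holds of the corresponding subterm, and nowhere else. The whole list then satisfies the left-hand side of the original axiom and no formula on its right, a contradiction.

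The translation is therefore an $\mathcal R_{\mathsf{Id}}$-proof of $E_{1,n}$ with the same pivots, and Theorem 3(1) applies. ∎
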